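# Completely Positive Linear Systems in Almost Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a fast algorithm for linear matrix equations $X-\sum_{i=1}^k A_iXA_i^*=C$ in which the sum, viewed as a map on $X$, has spectral radius less than one. These generalized Stein and Lyapunov equations are the noncommutative counterpart of directed Laplacian systems. They arise in stochastic control, open quantum systems and operator scaling.

For $n\times n$ matrices and polynomially bounded condition number $\kappa$, we reach accuracy $\varepsilon$ in $kn^{\omega+o(1)}\log(1/\varepsilon)$ arithmetic operations. This is almost the cost of substituting a candidate solution into the equation. The standard general bounds are $O(n^{2\omega})$ and $\widetilde O(kn^\omega\min\{\kappa,n^2\})$. We assume no symmetry, unitality, commutativity or low rank. In particular, we compute the stationary state of any quantum channel with polynomial mixing time at almost the cost of one step of the channel.

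The main tool is a learning theorem. Every completely positive map can be approximated in spectral norm by a map that is cheap to apply, and polylogarithmically many black-box evaluations suffice to find the approximation.

## 1 Introduction

A linear map $\Phi$ on $n\times n$ complex matrices is *completely positive* (CP) if it has the form $\Phi(X)=\sum_{i=1}^kA_iXA_i^*$. It is *stable* if its spectral radius is less than 1. Given a stable CP map and a matrix $C$, we wish to solve

$$X-\Phi(X)=C. \tag{1.1}$$

This system has $n^2$ unknowns, yet $\Phi$ can be applied with $2k$ matrix multiplications. The question is whether solving (1.1) is much harder than applying $\Phi$.

If every $A_i$ has one nonzero entry and $C$ is diagonal, then $\Phi$ is a nonnegative matrix acting on the diagonal of $X$. In that case (1.1) is an M-matrix system, a class that captures the Laplacians of undirected and directed graphs. For general $A_i$, it is known as the generalized Stein equation. Its continuous-time form is the generalized Lyapunov equation of stochastic control and bilinear model reduction [9]:

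$$\mathcal L(X):=AX+XA^*+\textstyle\sum_{i=1}^kN_iXN_i^*=C. \tag{1.2}$$

**From Matrix Scaling to Operator Scaling.** The matrix scaling algorithms of Allen-Zhu, Li, Oliveira and Wigderson [3] exploit a Hessian that is a dense, implicitly given Laplacian. They sparsify it and invert it in nearly linear time; see also [14]. The second-order framework was later carried over to operator scaling [2], where CP maps replace nonnegative matrices. The sparsifier and the fast solver were not carried over. This paper provides noncommutative counterparts of both.

**Quantum Markov Chains.** A trace-preserving CP map is a quantum channel, and computing its stationary state reduces to (1.1). Iterating the channel is slow when it mixes slowly. Squaring it is expensive, because $\Phi^2$ has $k^2$ terms.

### 1.1 History and Prior Work

For $k=1$, the equation is solved by Schur decomposition [7] or repeated squaring [26]. Neither method extends to $k\ge2$. There is a large literature on multiterm equations, surveyed in [25]. It includes preconditioned Krylov methods [15], low-rank methods [8], and recent preconditioners for Lindbladians [10]. Their speed depends on the spectrum or on additional structure. Table 1 lists the best published worst-case bounds that we know.

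| Subcase | Method | Total Complexity |
|---|---|---|
| $k=1$ | repeated squaring [26] | $\widetilde O(n^\omega)$ |
| nonnegative matrix with $k$ nonzeros | directed Laplacian solvers [1, 12, 13] | $\widetilde O(k+n)$ |
| general | Gaussian elimination | $O(n^{2\omega})$ |
| general | conjugate gradient on the normal equations | $\widetilde O(kn^\omega\min\{\kappa,n^2\})$ |
| general | `Solve` (this paper) | $kn^{\omega+o(1)}\log(1/\varepsilon)$ |

Table 1: Arithmetic operations when $k\le n^2$, $\|\Phi\|=O(1)$ and $\kappa=\|(I-\Phi)^{-1}\|\le\mathsf{poly}(n)$. The $\widetilde O$ hides logarithms of $n$ and $1/\varepsilon$.

The commutative theory began with Spielman and Teng [28]. The work closest to ours is that of Jambulapati *et al.* [18], who recover a graph Laplacian from matrix-vector products by combining multiplicative weights with a decreasing sequence of shifts. Such shifts appear earlier in [20], and [19] applies Laplacian recovery to frame scaling.

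On the noncommutative side, Lancien and Winter [21] compress a given channel to roughly $n$ terms, in a different norm from ours. Amsel *et al.* [4] learn a matrix from a finite family $\mathcal F$, in Frobenius norm, with $\widetilde O(\sqrt{\log|\mathcal F|})$ queries. For a family with $n^2$ parameters this is about $n$ queries.

### 1.2 Our Improvements Over Known Results

Norms of linear maps are induced by the Frobenius norm, and $\Phi^\dagger$ is the adjoint. We fix any $\omega>2$ such that matrices can be multiplied in $O(n^\omega)$ operations. We write $x^{o(1)}$ for $2^{O(\sqrt{\log x\log\log x})}$.

> **Theorem 1.1** (`Solve`). *Let $\Phi$ be a stable CP map such that $\Phi$ and $\Phi^\dagger$ can be applied in $\mathcal T$ operations. Let $\kappa\ge4$ be a given upper bound on $\|\Phi\|$ and $\|(I-\Phi)^{-1}\|$. A randomized algorithm computes, with probability $1-1/\mathsf{poly}(n\kappa)$, a matrix $\widetilde X$ with $\|\widetilde X-X\|_F\le\varepsilon\|X\|_F$, where $X$ solves (1.1). Its total complexity is*
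> $$(\mathcal T+n^\omega)\,(n\kappa)^{o(1)}\log(2/\varepsilon).$$

The algorithm uses $\Phi$ only as a black box. Without positivity, black-box systems of this dimension and condition number require $\Omega(n^2)$ queries [11].

Section 8 derives similar bounds for (1.2), for stationary states of channels and Lindbladians, for the spectral radius of a CP map, and for the matrix Dyson equation. All of them rest on the following result.

> **Theorem 1.2** (`Learn`). *Let $R$ be a CP map with $\|R\|\le1$, and let $\delta,p\in(0,1/2)$. For some $s=\mathsf{poly}(\log(n/p)/\delta)$, one can use $s$ queries to $R$ and $R^\dagger$, and $sn^\omega$ further operations, to construct a linear map $\widetilde R$ that satisfies $\|R-\widetilde R\|\le\delta$ with probability $1-p$. Both $\widetilde R$ and $\widetilde R^\dagger$ can be applied in $sn^\omega$ operations.*
>
> *This remains true if the queries are answered by a linear map within $(\delta p/n)^c$ of $R$, for an absolute constant $c$.*

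There is no restriction on the number of terms of $R$. This matters because we apply the theorem to resolvents of $\Phi$.

**Our Approaches.** We build $\widetilde R$ by boosting, from maps of the form $X\mapsto BXC^*$. The main obstacle is *thin* errors.

Suppose $R(X)=VXV^*$ with $V=1\oplus T$. The first column of $X$ is then transformed by an arbitrary unitary $T$. Queries supported on that column reveal only $O(n)$ numbers each, so they cannot identify $T$. Yet boosting may concentrate on exactly these queries.

Complete positivity rescues us, because $T$ must also act on the large square block, where a query reveals about $n^2$ numbers. We turn this observation into a proof in three steps.

1. For doubly substochastic $R$, we learn a square corner that omits only a small subspace.
2. We recurse on the omitted part. A Cauchy–Schwarz argument (Lemma 5.1) shows that the factors found on these corners suffice for *one side* of every remaining error. The other side is found by linear regression.
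3. We reduce general CP maps to doubly substochastic ones by scaling and padding.

The solver learns the resolvent at one shift and uses it to precondition a much smaller shift. The rescaling between shifts follows the commutative algorithms [1, 12], and the recursion is balanced as in [13].

### 1.3 Roadmap

Section 2 fixes notation, and Section 3 sets up the boosting framework. Sections 4, 5 and 6 carry out the three learning steps. Section 7 gives the solver, and Section 8 gives applications. Section 9 accounts for inexact subroutines. The longer proofs are in the appendix.

## 2 Notations and Preliminaries

Let $\mathbb M_n$ be the space of $n\times n$ complex matrices, with $\langle Z,X\rangle=\operatorname{tr}Z^*X$. The spectral, Frobenius and nuclear norms of a matrix are $\|X\|$, $\|X\|_F$ and $\|X\|_1$. A *contraction* is a matrix with $\|X\|\le1$.

For an orthogonal projector $P$, let $\Pi_P(X)=PXP$. We call the range of $\Pi_P$ the *corner* $P$. We write $B\odot C$ for the map $X\mapsto BXC^*$. For families $V=(V_w)$ and $W=(W_w)$, let

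$$R_{V,W}=\textstyle\sum_wV_w\odot W_w,\qquad R_V=R_{V,V}.$$

A CP map $R$ is *doubly substochastic* if $R(I)\preceq I$ and $R^\dagger(I)\preceq I$.

**Fact 2.1.** $\|R_{V,W}\|^2\le\min\{\|R_V(I)\|\,\|R_W^\dagger(I)\|,\ \|R_V^\dagger(I)\|\,\|R_W(I)\|\}$.

*Proof.* Apply Cauchy–Schwarz to each sum in $\langle Z,R_{V,W}X\rangle=\sum_w\langle V_w^*Z,XW_w^*\rangle=\sum_w\langle ZW_w,V_wX\rangle$. □

**Fact 2.2** (Schur test). *If $R$ is CP, $Y\succ0$, $R(Y)\preceq cY$ and $R^\dagger(Y)\preceq cY$, then $\|R\|\le c$.*

*Proof.* The positive map $R^\dagger R$ satisfies $(R^\dagger R)^t(Y)\preceq c^{2t}Y$, so its spectral radius is at most $c^2$. □

**Definition 2.3.** *An* ensemble *$\rho$ is a centered, jointly Gaussian pair $(Z,X)$ of matrices with $\mathbb E\|Z\|_F^2\le1$ and $\mathbb E\|X\|_F^2\le1$. Its* correlation *with a map $H$ and its* marginal *are*

$$\rho(H)=\operatorname{Re}\mathbb E\langle Z,H(X)\rangle,\qquad \mu(\rho)=\mathbb E\,(XX^*+X^*X+ZZ^*+Z^*Z).$$

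*We write $\rho|P$ for the ensemble $(PZP,PXP)$.*

We use two standard facts [29]. The second follows from the matrix Bernstein inequality by truncation.

**Fact 2.4.**

(a) *If $X\in\mathbb M_n$ is centered Gaussian and $\|\mathbb EXX^*\|,\|\mathbb EX^*X\|\le\theta$, then $\Pr[\|X\|^2>t\theta]\le2ne^{-t/2}$.*

(b) *Let $Y$ be a random matrix of dimension $\mathsf{poly}(n)$ with $\Pr[\|Y\|>t\theta]\le O(n)e^{-\Omega(t)}$. With probability $1-p$, the mean of $\mathsf{poly}(\log(n/p)/\nu)$ independent copies of $Y$ is within $\nu\theta$ of $\mathbb EY$ in spectral norm.*

**Conventions.** In Sections 3–6, $\mathsf{poly}$ denotes a fixed polynomial in $\log(n/p)$ and the reciprocals of the accuracy parameters at hand. A procedure is *efficient* if it uses $\mathsf{poly}$ queries or samples and $\mathsf{poly}\cdot n^\omega$ operations, and succeeds with probability $1-p$. Union bounds are left implicit.

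To *test* a quantity $x$ at level $t$ is to estimate it within $t/4$. We declare it *large* if the estimate is at least $3t/4$, and *small* otherwise. Thus large implies $x\ge t/2$, and small implies $x<t$.

To *cut* a positive semidefinite matrix at $t$ is to find a projector such that the compression of the matrix to its range is $\succeq t/2$, and the compression to the complement is $\preceq t$.

## 3 A Multiplicative Weight Framework with Pruning

**High-Level Intuition.** We maintain a residual $D=R-\widetilde R$. Matrix multiplicative weights [5] supplies an ensemble concentrated on the top singular vectors of $D$. Any cheap map that correlates with this ensemble improves $\widetilde R$. Samples are informative when the marginal is flat. When it is not, we delete the few directions responsible. One potential pays for both operations.

**Lemma 3.1** (`Flatten`). *Let $\rho$ be an ensemble supported on a corner $P_0$. Let $\theta_j=4\cdot2^{-j}$ and $J=O(\log2n)$. One can efficiently find projectors $P_0\succeq\dots\succeq P_J$ with*

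$$\|\mu(\rho|P_j)\|\le\theta_j\qquad\text{and}\qquad\operatorname{rank}(P_j-P_{j+1})\le16/\theta_j.$$

*Proof.* Write $\mu_j=\mu(\rho|P_j)$. We have $\operatorname{tr}\mu_j\le4$, which settles $j=0$.

Given $\|\mu_j\|\le\theta_j$, Fact 2.4 lets us estimate $\mu_j$ within $\theta_j/8$. Remove from $P_j$ the eigenvectors of the estimate with eigenvalue above $3\theta_j/8$. On the removed space $\mu_j\succeq\theta_j/4$, which bounds its dimension. Finally, $\mu_{j+1}\preceq P_{j+1}\mu_jP_{j+1}\preceq\theta_j/2$. □

Fix $\varepsilon\le1/4$ and put $\eta=\ln(2n^2)/\varepsilon$. A *state* is a projector $P\ne0$ together with a map $D=\Pi_PD\Pi_P$. On pairs of matrices in the corner $P$, define the self-adjoint map $\widehat D(Z,X)=(DX,D^\dagger Z)$ and the potential

$$\Psi=\operatorname{tr}e^{\eta\widehat D}\ge1.$$

The *Gibbs ensemble* is the complex Gaussian pair with covariance $e^{\eta\widehat D}/\Psi$. It can be sampled by applying a Taylor polynomial of $e^{\eta\widehat D/2}$ to a standard Gaussian pair.

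**Lemma 3.2.** *The Gibbs ensemble $\rho=(Z,X)$ has the following properties.*

(a) $\|D\|\le2\rho(D)+\varepsilon$.

(b) *If $H=\Pi_PH\Pi_P$, $\|H\|\le1$ and $\rho(H)\ge\gamma>0$, then replacing $D$ by $D-(\gamma/\eta)H$ multiplies $\Psi$ by at most $1-\gamma^2$.*

(c) *Let $P'\preceq P$ and $\ell=1-\mathbb E(\|P'ZP'\|_F^2+\|P'XP'\|_F^2)$. Compressing the state to $P'$ multiplies $\Psi$ by at most $1-\ell$. Moreover, $|\rho(H)-(\rho|P')(H)|\le\sqrt\ell\,\|H\|$ for every $H$.*

*Proof.* For $H$ supported on the corner, $\operatorname{tr}(\widehat He^{\eta\widehat D})/\Psi=2\rho(H)$.

(a) The number $\ln\Psi$ is at least $\eta\|D\|$. It equals $2\eta\rho(D)$ plus the entropy of $e^{\eta\widehat D}/\Psi$, which is at most $\ln(2n^2)$.

(b) Use the Golden–Thompson inequality and $e^{-\gamma\widehat H}\preceq1-\gamma\widehat H+\gamma^2$.

(c) Let $(e_i)$ be an orthonormal eigenbasis of the compression of $\widehat D$. By Jensen's inequality,

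$$\textstyle\sum_ie^{\eta\langle e_i,\widehat De_i\rangle}\le\sum_i\langle e_i,e^{\eta\widehat D}e_i\rangle=(1-\ell)\Psi.$$

The last claim follows from Cauchy–Schwarz. □

**Lemma 3.3** (`Prune`). *Let $\alpha\le1/4$ and $L=128\eta/(\alpha\varepsilon^2)$. In any state with $\|D\|\le2$, one can efficiently reach one of three outcomes:*

(i) *a guarantee that $\|D\|\le17\varepsilon$;*

(ii) *a projector $P'\preceq P$ with $\operatorname{rank}(P-P')\le32n/L$, such that compressing to $P'$ multiplies $\Psi$ by at most $1-\varepsilon^2/2$;*

(iii) *a guarantee that $\rho(D)\ge4\varepsilon$, and a projector $P'\preceq P$ such that $\rho'=\rho|P'$ satisfies $\|\mu(\rho')\|\le L/n$ and $|\rho(H)-\rho'(H)|\le\varepsilon\|H\|$ for all $H$.*

*Suppose a process starts with $P=I$ and $\|D\|\le1$, never increases $\Psi$, and changes $P$ only through (ii). Then throughout the process $\ln\Psi\le2\eta$, $\|D\|\le2$, and $P$ has corank at most $\alpha n$.*

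*Proof.* Test $\rho(D)$ at level $8\varepsilon$. If it is small, Lemma 3.2(a) gives (i). Otherwise, run `Flatten` until $\theta_J\le L/n$, and put $P'=P_J$. Test $\ell$ at level $\varepsilon^2$. By Lemma 3.2(c), large gives (ii) and small gives (iii).

In the process, $\ln\Psi\le(1+\varepsilon)\eta$, which gives the first two bounds. Since $\Psi\ge1$ while $P\ne0$, outcome (ii) is applied at most $4\eta/\varepsilon^2$ times. The choice of $L$ gives the bound on the corank. □

## 4 Learning Step 1: a Large Corner

**High-Level Intuition.** Maximizing $\rho(B\odot C)$ over contractions $B$ and $C$ is an instance of the noncommutative Grothendieck problem [16, 24]. A doubly substochastic map is a feasible point of its semidefinite relaxation. Naor, Regev and Vidick [23] round this relaxation in polynomial time and deduce a regularity lemma.

We need a much weaker approximation, but we must find it from samples and in matrix multiplication time. For a flat ensemble, a second use of `Prune` achieves this.

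**Lemma 4.1.** *Let $R$ be doubly substochastic and $L\ge1$. Let $\rho$ be an ensemble with $\|\mu(\rho)\|\le L/n$ and $\rho(R)\ge\varepsilon$. From samples of $\rho$, one can efficiently find contractions $B,C$ with $\rho(B\odot C)\ge\gamma_1=1/\mathsf{poly}$. Here $\mathsf{poly}$ may also depend polynomially on $L$.*

The proof is in Appendix A.

---
**Algorithm 1** `Corner`$(R,\varepsilon,\alpha)$

Start with $P=I$ and $\widetilde R=0$. Repeat the following, with $D=\Pi_PR\Pi_P-\widetilde R$.

1. Run `Prune`. In outcome (i), return $(P,\widetilde R)$.
2. In outcome (ii), set $P\leftarrow P'$ and $\widetilde R\leftarrow\Pi_{P'}\widetilde R\Pi_{P'}$.
3. In outcome (iii), test $-\rho(\widetilde R)$ at level $\varepsilon$.
   - If it is large, let $H=-\widetilde R/3$ and $\gamma=\varepsilon/6$.
   - If it is small, apply Lemma 4.1 to $\rho'$, and let $H=(P'BP')\odot(P'CP')$ and $\gamma=\gamma_1$.

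   Then set $\widetilde R\leftarrow\widetilde R+(\gamma/\eta)H$.

---

**Lemma 4.2** (`Corner`). *For doubly substochastic $R$, Algorithm 1 is efficient. It returns a projector $P$ of corank at most $\alpha n$ and a sum $\widetilde R=\sum_{a\le\Lambda}c_aB_a\odot C_a$ with*

$$\|\Pi_PR\Pi_P-\widetilde R\|\le17\varepsilon.$$

*Here $\Lambda=\mathsf{poly}$, each $c_a$ lies in $[0,1]$, and all $B_a,C_a$ are contractions.*

*Proof.* Fact 2.1 gives $\|R\|\le1$. As long as $\|D\|\le2$ we have $\|\widetilde R\|\le3$, so the first choice of $H$ satisfies the hypothesis of Lemma 3.2(b).

In the second case, $\rho(R)=\rho(D)+\rho(\widetilde R)\ge3\varepsilon$, and so $\rho'(R)\ge2\varepsilon$. Hence Lemma 4.1 applies, and $\rho(H)=\rho'(B\odot C)\ge\gamma_1$.

Every round that does not return therefore lowers $\ln\Psi\in[0,2\eta]$ by $1/\mathsf{poly}$. It adds at most one term to $\widetilde R$. Lemma 3.3 bounds the corank. □

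## 5 Learning Step 2: from Corners to the Whole Space

**High-Level Intuition.** Once the left factor $B$ is fixed, the best correlation of $B\odot C$ over contractions $C$ is $\|\mathbb EZ^*BX\|_1$. We want a short list of left factors that works for every ensemble, however thin.

To get one, we multiply a sample by the adjoint of an independent copy. This replaces the action of $R_{V,W}$ by that of $R_V$, which we can take to be a corner that has already been learned.

**Lemma 5.1** (squaring). *Let $(Z,X)$ be an ensemble, and let $m(B)=\mathbb EZ^*BX$. There is a random pair $(Z^\sharp,X^\sharp)$ with $\mathbb E\|Z^\sharp\|_F^2,\mathbb E\|X^\sharp\|_F^2\le1$ such that*

$$[B,C]:=\mathbb E\langle Z^\sharp,BX^\sharp C^*\rangle$$

*is a positive semidefinite sesquilinear form with the following properties.*

(a) $[B,B]\le\|B\|\,\|m(B)\|_1\le\|B\|^2$.

(b) $|\mathbb E\langle Z,R_{V,W}X\rangle|^2\le\|R_W\|\cdot\mathbb E\langle Z^\sharp,R_VX^\sharp\rangle$ *for all families $V,W$.*

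*Proof.* Let $Q_X=\mathbb EX^*X$ and $Q_Z=\mathbb EZ^*Z$, and take negative powers on their supports. Let $(Z_2,X_2)$ be an independent copy of $(Z,X)$. Put

$$X^\sharp=XQ_X^{-1/2}X_2^*,\qquad Z^\sharp=ZQ_Z^{-1/2}Z_2^*.$$

Then $\mathbb E\|X^\sharp\|_F^2=\operatorname{tr}Q_X\le1$, and likewise for $Z^\sharp$. By independence,

$$[B,C]=\operatorname{tr}\big(Q_Z^{-1/2}m(B)Q_X^{-1/2}m(C)^*\big)=\langle u(C),u(B)\rangle,$$

where $u(B)=Q_Z^{-1/4}m(B)Q_X^{-1/4}$.

For unit vectors $y$ and $x$, Cauchy–Schwarz gives $|\mathbb E\langle ZQ_Z^{-1/2}y,\,BXQ_X^{-1/2}x\rangle|\le\|B\|$. So $\|Q_Z^{-1/2}m(B)Q_X^{-1/2}\|\le\|B\|$. Also $\|m(B)\|_1\le\mathbb E\|Z\|_F\|BX\|_F\le\|B\|$. This proves (a).

For (b), write

$$\mathbb E\langle Z,R_{V,W}X\rangle=\textstyle\sum_w\big\langle Q_Z^{1/4}W_wQ_X^{1/4},\,u(V_w)\big\rangle.$$

Now apply Cauchy–Schwarz. We have $\sum_w\|u(V_w)\|_F^2=\mathbb E\langle Z^\sharp,R_VX^\sharp\rangle$, and

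$$\textstyle\sum_w\|Q_Z^{1/4}W_wQ_X^{1/4}\|_F^2=\langle Q_Z^{1/2},R_W(Q_X^{1/2})\rangle\le\|R_W\|.\qquad\square$$

We run `Corner` on a nested sequence of $O(\log n)$ subspaces and collect the left factors. This gives the desired list.

**Lemma 5.2** (dictionary). *Let $R$ be doubly substochastic and $\beta\in(0,1)$. One can efficiently find a set $\mathcal B$ of $\mathsf{poly}$ contractions such that, for every ensemble $(Z,X)$,*

$$|\mathbb E\langle Z,RX\rangle|\ge\beta\quad\Longrightarrow\quad\max_{B\in\mathcal B}\|\mathbb EZ^*BX\|_1\ge\gamma_2=1/\mathsf{poly}.$$

It remains to estimate the other factor from few samples. `Flatten` splits any ensemble into $O(\log n)$ pieces, each of which has a short side. Regression on the short side is accurate.

**Lemma 5.3.** *Let $R$ be doubly substochastic. Given samples of any ensemble $\rho$ with $\rho(R)\ge\varepsilon$, one can efficiently find contractions $B,C$ with $\rho(B\odot C)\ge\gamma_3=1/\mathsf{poly}$.*

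Both lemmas are proved in Appendix B.

> **Theorem 5.4.** *For doubly substochastic $R$, one can efficiently find a sum $\widetilde R=\sum_aB_a\odot C_a$ of $\mathsf{poly}$ terms with $\|R-\widetilde R\|\le\delta$.*

*Proof.* Let $\varepsilon=\delta/20$. Keep $P=I$, start from $\widetilde R=0$, and let $D=R-\widetilde R$.

In each round, test $\rho(D)$ at level $8\varepsilon$. If it is small, stop; then $\|D\|\le17\varepsilon$. Otherwise, test $-\rho(\widetilde R)$ at level $\varepsilon$. If it is large, take $H=-\widetilde R/3$. If it is small, then $\rho(R)\ge3\varepsilon$, and we take $H=B\odot C$ from Lemma 5.3.

Update $\widetilde R$ as in Algorithm 1. By Lemma 3.2(b), there are only $\mathsf{poly}$ rounds. □

## 6 Learning Step 3: via Scaling and Padding

**High-Level Intuition.** Theorem 5.4 fails for general CP contractions. The reset map $X\mapsto\operatorname{tr}(X)\,e_1e_1^*/\sqrt n$ needs $\Omega(n)$ terms, even for constant accuracy.

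However, a map that concentrates mass has a small output space. We can tensor that space with an identity matrix until the map becomes balanced. This is the analogue of splitting a vertex of high degree.

**Lemma 6.1.** *The conclusion of Theorem 1.2 holds for CP maps with $R(I)\preceq rI$ and $R^\dagger(I)\preceq I/r$, for any given $r>0$.*

A general CP contraction splits into $O(\log^4n)$ pieces, each of which is either negligible or a block of a map of this kind. We learn the pieces separately and add the results. The proofs of Lemma 6.1 and Theorem 1.2 are in Appendix C.

## 7 The Solver

For $\lambda\ge0$, let

$$G_\lambda=\big((1+\lambda)I-\Phi\big)^{-1}=\textstyle\sum_{t\ge0}(1+\lambda)^{-t-1}\Phi^t.$$

This map is CP. It satisfies the resolvent identity $G_\nu-G_\lambda=(\lambda-\nu)G_\lambda G_\nu$.

**High-Level Intuition.** Fix an integer $K\ge2$, and let $S=(\lambda-\lambda/K)G_\lambda$. Then $G_{\lambda/K}=(I-S)^{-1}G_\lambda$. The Neumann series for this inverse makes about $K$ calls to $G_\lambda$, which gains nothing.

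Instead we learn $S$ once, and sum the series for the learned map. Only the correction steps then call $G_\lambda$, and there are few of them. To apply Theorem 1.2, we first need coordinates in which $S$ contracts.

**Lemma 7.1.** *Let $\nu=\lambda/(2K)$, $Y_1=G_\nu(I)$ and $Y_2=G_\nu^\dagger(I)$. Let $g=(Y_1^{1/2}Y_2Y_1^{1/2})^{1/4}Y_1^{-1/2}$ and $T=g\odot g$. Then:*

(a) $\|TST^{-1}\|\le1-1/(2K)$;

(b) $(1+\nu)^{-1}I\preceq Y_1,Y_2\preceq\sqrt n\kappa I$;

(c) $\|(\lambda G_\lambda)^t\|\le\sqrt n\kappa$ *for all $t\ge0$.*

*Proof.* (a) The resolvent identity gives $G_\lambda(Y_1)\preceq Y_1/(\lambda-\nu)$. Hence $S(Y_1)\preceq(1-\frac1{2K})Y_1$, and likewise $S^\dagger(Y_2)\preceq(1-\frac1{2K})Y_2$. The matrix $Y=(Y_1^{1/2}Y_2Y_1^{1/2})^{1/2}$ satisfies $T(Y_1)=Y$ and $T^\dagger(Y)=Y_2$. Apply Fact 2.2 to $TST^{-1}$ and $Y$.

(b) The series gives $(1+\nu)^{-1}I\preceq G_\nu(I)\preceq G_0(I)\preceq\sqrt n\kappa I$. The same holds for the adjoint.

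(c) We have $\lambda G_\lambda(G_0(I))\preceq G_0(I)$ and $I\preceq G_0(I)$. So $(\lambda G_\lambda)^t(I)\preceq G_0(I)$. The same holds for the adjoint, and Fact 2.1 applies. □

We use the parameters

$$K=\Big\lceil2^{\sqrt{\log(n\kappa)\log\log(n\kappa)}}\Big\rceil,\qquad d=\lceil\log_K(16\kappa^2)\rceil,\qquad \lambda_j=2\kappa K^{-j}.$$

We also let $m$ be a sufficiently large constant multiple of $d\log(n\kappa)$.

---
**Algorithm 2** `Solve`$(\Phi,C,\kappa,\varepsilon)$

1. Let $\widetilde G_0$ be the first $m$ terms of the series for $G_{\lambda_0}$.
2. For $j=0,\dots,d-1$, with $\lambda=\lambda_j$ and $\nu=\lambda/(2K)$:
   - Approximate $Y_1$ and $Y_2$ from $O(K\log(n\kappa))$ terms of $G_\nu=\sum_t(\lambda-\nu)^tG_\lambda^{t+1}$, using $\widetilde G_j$ for $G_\lambda$. Form $T$ as in Lemma 7.1.
   - Let $S^\circ=(\lambda_j-\lambda_{j+1})\,T\widetilde G_jT^{-1}$. Run `Learn` on $S^\circ$ with $\delta=1/(12K)$ to obtain $\widetilde S$.
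   - Let $N=\sum_{t<8K}\widetilde S^{\,t}$, and define
$$\widetilde G_{j+1}=T^{-1}\Big(\textstyle\sum_{i<m}\big(I-N(I-S^\circ)\big)^iN\Big)T\,\widetilde G_j.$$
3. Starting from $X=0$, repeat $X\leftarrow X+\widetilde G_d\big(C-X+\Phi(X)\big)$ for $\lceil\log_2(1/\varepsilon)\rceil$ steps.

---

Each $\widetilde G_j$ is a linear map, stored as a procedure. Its adjoint can be applied at the same cost.

*Proof of Theorem 1.1.* Let $\xi_j=\|\widetilde G_j-G_{\lambda_j}\|$, so that $\xi_0\le2^{-m}$. Assume inductively that $\xi_j\le(n\kappa)^{-c_1}$ for a large constant $c_1$.

**One level.** All of $K$, $\lambda_j^{\pm1}$ and $\|T^{\pm1}\|$ are at most $\mathsf{poly}(n\kappa)$. By Lemma 7.1(c), the series for $G_\nu$ converges at rate $1-1/(2K)$. The same bound shows that substituting $\widetilde G_j$ changes the truncated series by at most $\mathsf{poly}(n\kappa)\xi_j$. Together with Lemma 7.1(b), this gives $g$ to any desired inverse polynomial relative error.

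For the computed $T$, the map $R=TST^{-1}$ is therefore CP and has norm at most $1-1/(3K)$. Also $\|S^\circ-R\|\le\mathsf{poly}(n\kappa)\xi_j$. So Theorem 1.2, with $p=1/\mathsf{poly}(n\kappa)$, gives $\|\widetilde S-R\|\le1/(12K)$.

It follows that $\|\widetilde S\|\le1-1/(4K)$ and $\|N\|\le4K$. Hence

$$\|I-N(I-R)\|=\|\widetilde S^{\,8K}+N(R-\widetilde S)\|\le e^{-2}+\tfrac13<\tfrac12.$$

With $S^\circ$ in place of $R$, this norm is at most $2/3$. The sum over $i$ in Algorithm 2 is thus within $12K(2/3)^m$ of $(I-S^\circ)^{-1}$. Since $G_{\lambda_{j+1}}=T^{-1}(I-R)^{-1}TG_{\lambda_j}$, we obtain

$$\xi_{j+1}\le\mathsf{poly}(n\kappa)\big(\xi_j+(2/3)^m\big).$$

The choice of $m$ maintains the inductive assumption through all $d$ levels.

**The last step.** Since $\lambda_d\le1/(8\kappa)$, we have $\|G_{\lambda_d}\|\le2\kappa$. Therefore $\|I-G_{\lambda_d}(I-\Phi)\|=\lambda_d\|G_{\lambda_d}\|\le1/4$. So $\|I-\widetilde G_d(I-\Phi)\|\le1/2$, and each iteration in Line 3 halves the error.

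**Complexity.** Let $t_j$ be the cost of applying $\widetilde G_j$, and let $s=\mathsf{poly}(K,\log(n\kappa))$. Then

$$t_0=O\big(m(\mathcal T+n^2)\big),\qquad t_{j+1}\le O(m)(t_j+sn^\omega).$$

Constructing level $j+1$ costs $s(t_j+n^\omega)$, and this is paid only once. The total is $O(m)^{d+1}s^2(\mathcal T+n^\omega)\log(2/\varepsilon)$. Both $O(m)^{d+1}$ and $s$ are $(n\kappa)^{o(1)}$. □

## 8 Applications

**Corollary 8.1.** *Each problem below, for maps with $k$ terms, can be solved with high probability in $kn^\omega Q^{o(1)}\,\mathsf{polylog}(2/\varepsilon)$ operations.*

1. ***Mixed equations*** *($Q=n\kappa$). Solve $X-\sum_iA_iXB_i^*=C$, where $R_A$ and $R_B$ both satisfy the hypotheses of Theorem 1.1.*

2. ***Generalized Lyapunov equations*** *($Q=n\kappa$). Solve (1.2), where $\|A\|+\sum_i\|N_i\|^2\le1$, the spectrum of $\mathcal L$ lies in the open left half-plane, and $\|\mathcal L^{-1}\|\le\kappa$.*

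3. ***Stationary states*** *($Q=nt$). Find, within trace distance $\varepsilon$, the stationary state of a channel or of a Lindbladian normalized as in item 2. Here $t\ge1$ is a time after which all trace distances between states have contracted by a factor of 4.*

4. ***Spectral radius*** *($Q=n\kappa/\varepsilon$). Approximate the spectral radius $r>0$ of a CP map within a factor $1+\varepsilon$, given that $\|\Phi^t\|\le\kappa r^t$ for all $t$.*

5. ***Matrix Dyson equation*** *($Q=n/y$). Let $S$ be CP with $\|S(I)\|\le1$, let $H$ be a Hermitian contraction, and let $y\in(0,1]$. Find within $\varepsilon$ the solution of $W^{-1}=yI+iH+S(W)$ that has $W+W^*\succ0$.*

The proof is in Appendix D. It also explains how item 5 yields operator scaling when the scaling factors are polynomially bounded.

## 9 Discussion on Numerical Issues

We count exact arithmetic operations, including square roots and Gaussian samples. Three subroutines are inexact even in this model.

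**Eigendecompositions.** A Hermitian matrix can be unitarily diagonalized with relative backward error $\xi$ in $O(n^\omega\mathsf{polylog}(n/\xi))$ operations [6, 27]. Every spectral threshold in our proofs has constant-factor slack, so an inverse polynomial $\xi$ suffices. Approximate polar factors are obtained by diagonalizing the Hermitian dilation.

**Gibbs sampling.** Use a Taylor polynomial of degree $O(\eta+\log(1/\xi))$, and estimate $\Psi$ from $\mathsf{poly}(\log(n/p)/\xi)$ samples. This gives a Gaussian pair whose covariance is within a factor $1\pm\xi$ of the ideal one. Marginals change by the same factor, and $\ell$ and all correlations change by $O(\xi)$. For $\xi=1/\mathsf{poly}$, these errors are absorbed into the accuracy of the tests and estimates.

**Inexact queries.** Suppose queries are answered by a linear map $R^\circ$ with $\|R^\circ-R\|\le\xi$. We run the boosting loops on the residual $R^\circ-\widetilde R$. Section 3 does not use positivity, so it applies unchanged.

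The loops invoke Lemmas 4.1 and 5.3 with correlation at least $2\varepsilon-O(\xi)\ge\varepsilon$, and their final errors grow by at most $\xi$. All other queries compute matrices that are then cut at thresholds. These matrices change by at most $\mathsf{poly}(n/\delta)\xi$, which is within the slack. This proves the last sentence of Theorem 1.2.

We make no claim about bit complexity, and we have not optimized the polynomial in Theorem 1.2. It remains open whether the factor $(n\kappa)^{o(1)}$ can be made polylogarithmic.

# Appendix

## A Missing Details for Section 4

*Proof of Lemma 4.1.* Write $R=R_V$, and define

$$\Gamma(B)=(n/L)\,\mathbb EZ^*BX.$$

Then $\rho(B\odot C)=(L/n)\operatorname{Re}\langle C,\Gamma B\rangle$. Since $\langle C,\Gamma B\rangle=(n/L)\,\mathbb E\langle ZC,BX\rangle$, the bound on the marginal gives $\|\Gamma\|\le1$.

**$\Gamma$ is large on every large corner.** Put $\beta=\varepsilon/(2L)$ and $\alpha'=\beta^2/8$. By assumption,

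$$\textstyle\sum_w\operatorname{Re}\langle V_w,\Gamma V_w\rangle\ge2\beta n\qquad\text{and}\qquad\sum_w\|V_w\|_F^2\le n.$$

Let $Q$ be a projector of corank at most $\alpha'n$. Since $R$ is doubly substochastic, $\sum_w\|V_w-QV_wQ\|_F^2\le2\alpha'n$. Replacing each $V_w$ by $QV_wQ$ therefore changes the first sum by at most $2\sqrt{2\alpha'}\,n=\beta n$. Hence

$$\|\Pi_Q\Gamma\Pi_Q\|\ge\beta. \tag{A.1}$$

**Finding a flat witness.** Let $\varepsilon'=\beta/40$. The random map $B\mapsto(n/L)Z^*BX$ has norm $(n/L)\|Z\|\|X\|$. By Fact 2.4, an empirical mean $\Gamma'$ of $\mathsf{poly}$ samples satisfies $\|\Gamma'-\Gamma\|\le\varepsilon'$.

Start from the state $(I,\Gamma'/2)$ and run `Prune` with parameters $(\varepsilon',\alpha')$, compressing whenever outcome (ii) occurs. By Lemma 3.3 and (A.1), the compressed map always has norm at least $(\beta-\varepsilon')/2>17\varepsilon'$. So outcome (i) never occurs, and outcome (iii) occurs within $\mathsf{poly}$ rounds.

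This yields an ensemble $(C,B)$ whose marginal has norm at most $L'/n$, where $L'=\mathsf{poly}$. Its correlation with $\Gamma'/2$ is at least $3\varepsilon'$. Thus $\mathbb E\operatorname{Re}\langle C,\Gamma B\rangle\ge5\varepsilon'$.

**Rounding.** The variable $\operatorname{Re}\langle C,\Gamma B\rangle$ has second moment $O(1)$. So it exceeds $2\varepsilon'$ with probability $\Omega(\varepsilon'^2)$. By Fact 2.4(a), this remains true if we also require

$$\|B\|^2,\ \|C\|^2\le O\big((L'/n)\log(n/\varepsilon')\big).$$

Divide such $B$ and $C$ by upper estimates of their norms that are accurate within a factor of 2. The resulting contractions satisfy

$$\rho(B\odot C)\ge\Omega\Big(\frac{L\varepsilon'}{L'\log(n/\varepsilon')}\Big)=:2\gamma_1.$$

Draw $\mathsf{poly}$ candidates, test each at level $2\gamma_1$, and return one that is declared large. □

## B Missing Details for Section 5

### B.1 Proof of Lemma 5.2

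Let $h=\lfloor\log_2n\rfloor+1$, $\tau=(\beta/(4h))^2$ and $\alpha=\tau/10$. Start with $S_0=I$. Given a projector $S_i\ne0$ of rank $n_i$, do the following.

1. Run `Corner` on $\Pi_{S_i}R\Pi_{S_i}$, viewed as a map on $\mathbb M_{n_i}$, with parameters $\varepsilon=\tau/40$ and $\alpha$. This gives $P_i\preceq S_i$ and a sum $\sum_ac_aB_a\odot C_a$ within $\tau/2$ of $\Pi_{P_i}R\Pi_{P_i}$. Put $U_i=S_i-P_i$.
2. Obtain $F_i\preceq P_i$ by cutting $P_i\big(R(U_i)+R^\dagger(U_i)\big)P_i$ at $\tau$. Put $E_i=P_i-F_i$ and $S_{i+1}=U_i+F_i$.
3. Add all $B_a$ and all $F_iB_aF_i$ to $\mathcal B$.

The matrix in step 2 has trace at most $2\alpha n_i$. So $n_{i+1}\le\alpha n_i+4\alpha n_i/\tau\le n_i/2$, and there are at most $h$ levels.

Write $R=R_V$. Since $S_i=U_i+F_i+E_i$, we have the identity of families

$$S_iVS_i=S_{i+1}VS_{i+1}+P_iVP_i-F_iVF_i+E_iVU_i+U_iVE_i. \tag{B.1}$$

By step 2, $E_iR(U_i)E_i\preceq\tau I$ and $E_iR^\dagger(U_i)E_i\preceq\tau I$. Fact 2.1 then gives

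$$\|R_{E_iVU_i,\,V}\|\le\sqrt\tau\qquad\text{and}\qquad\|R_{U_iVE_i,\,V}\|\le\sqrt\tau.$$

Now suppose $|\mathbb E\langle Z,R_{V,V}X\rangle|\ge\beta$. Expand the *first* copy of $V$ by telescoping (B.1). The last two kinds of terms contribute at most $2h\sqrt\tau=\beta/2$. So one of the at most $2h$ families $V'\in\{P_iVP_i,\ F_iVF_i\}$ satisfies

$$|\mathbb E\langle Z,R_{V',V}X\rangle|\ge\beta/(4h)=\sqrt\tau.$$

The map $R_{V'}$ is within $\tau/2$ of a sum $\sum_{a\le\Lambda}c_aB_a\odot C_a$ with all $B_a\in\mathcal B$. For $V'=P_iVP_i$ this is step 1. For $V'=F_iVF_i$ it follows by compressing that sum to $F_i$.

By Lemma 5.1(b) and $\|R_V\|\le1$,

$$\tau\le\mathbb E\langle Z^\sharp,R_{V'}X^\sharp\rangle\le\tau/2+\textstyle\sum_{a\le\Lambda}\big|[B_a,C_a]\big|.$$

By Cauchy–Schwarz and Lemma 5.1(a), $|[B_a,C_a]|\le\|m(B_a)\|_1^{1/2}$. Hence some $B_a$ has $\|m(B_a)\|_1\ge(\tau/(2\Lambda))^2=:\gamma_2$. □

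### B.2 Proof of Lemma 5.3

Run `Flatten` from $P_0=I$ until $\theta_J\le1/n$. Put $P_{J+1}=0$ and $U_j=P_j-P_{j+1}$. Then $\operatorname{rank}U_j\le16/\theta_j$ for every $j\le J$, and

$$X=\textstyle\sum_{j\le J}\big(P_jXU_j+U_jXP_{j+1}\big).$$

Call the pieces $P_jXU_j$ *tall* and the pieces $U_jXP_{j+1}$ *wide*. Each piece $X'$ of index $j$ satisfies $\|\mathbb EX'X'^*\|,\|\mathbb EX'^*X'\|\le\theta_j$. Decompose $Z$ in the same way.

Each matrix has $q=2J+2$ pieces. So some pair of pieces $(Z',X')$ has $|\mathbb E\langle Z',RX'\rangle|\ge\varepsilon/q^2$. Let $\mathcal B$ be the dictionary of Lemma 5.2 for $\beta=\varepsilon/q^2$.

**Case 1: one of the two pieces is tall.** Let $j$ be its index. For some $B\in\mathcal B$, the matrix $M=\mathbb EZ'^*BX'$ has $\|M\|_1\ge\gamma_2$. Let $M'$ be the empirical mean of $s$ fresh samples of $Z'^*BX'$.

Every sample has $U_j$ as a left or right factor, on a fixed side. So $\operatorname{rank}(M'-M)\le16/\theta_j$. Bounding the tall piece in spectral norm by Fact 2.4(a), and the other piece in Frobenius norm, gives $\mathbb E\|Z'^*BX'\|_F^2=O(\theta_j\log2n)$. Therefore

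$$\mathbb E\|M'-M\|_1^2\le\frac{16}{\theta_j}\cdot\frac{O(\theta_j\log2n)}{s}=O\Big(\frac{\log2n}{s}\Big).$$

For $s=\mathsf{poly}$, we have $\|M'-M\|_1\le\gamma_2/4$ with probability at least $1/2$.

Let $C$ be an approximate polar factor of $M'$, that is, a contraction with $\operatorname{Re}\langle C,M'\rangle\ge\|M'\|_1-\gamma_2/4$. Then

$$\operatorname{Re}\mathbb E\langle Z',BX'C^*\rangle=\operatorname{Re}\langle C,M\rangle\ge\gamma_2/4.$$

Absorbing into $B$ and $C$ the projectors that define the pieces, we get contractions with $\rho(B\odot C)\ge\gamma_2/4$.

**Case 2: both pieces are wide.** Since $R(X^*)=R(X)^*$, the argument of Case 1 applies to $(Z'^*,X'^*)$. Exchange the two resulting factors.

The algorithm tries every pair of pieces and every $B\in\mathcal B$, with $\mathsf{poly}$ repetitions each. It tests all candidates at level $\gamma_2/4$. This gives $\gamma_3=\gamma_2/8$. □

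## C Missing Details for Section 6

### C.1 Proof of Lemma 6.1

Passing to $R^\dagger$ if necessary, assume $r\ge1$. Let $\tau=\delta^2/16$, and obtain $F$ by cutting $R(I)$ at $\tau r$. Since $\operatorname{tr}R(I)=\operatorname{tr}R^\dagger(I)\le n/r$, we have $\operatorname{rank}F\le2n/(\tau r^2)$.

With $R=R_V$,

$$R-\Pi_FR=R_{(I-F)V,\,V}+R_{FV,\,(I-F)V}.$$

By Fact 2.1, this has norm at most $2\sqrt\tau=\delta/2$. If $F=0$, we return the zero map.

Otherwise, let $b=\lceil r^2\rceil$, and define $\iota(Y)=Y\otimes I_b/\sqrt b$ on the corner $F$. This is a CP isometry into matrices of dimension at most $4n/\tau$. The map $R'=\frac12\iota\Pi_FR$ satisfies

$$R'(I)\preceq\frac{r}{2\sqrt b}\,I\preceq I\qquad\text{and}\qquad R'^\dagger(I)=\frac{\sqrt b}2R^\dagger(F)\preceq I.$$

Pad its domain and range with zeros to a common dimension $O(n/\tau)$. Learn it within $\delta/4$ by Theorem 5.4, and return $2\iota^\dagger\widetilde R'$. □

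### C.2 Proof of Theorem 1.2

Let $N=(R+R^\dagger)/4$ and $t=\lceil\log_2n\rceil$, and compute $Y=\sum_{i\le t}N^i(I)$. Since $\|N\|\le1/2$,

$$I\preceq Y\preceq2\sqrt nI\qquad\text{and}\qquad N(Y)=Y-I+N^{t+1}(I)\preceq Y.$$

Round the eigenvalues of $Y$ down to powers of two. This gives $O(\log2n)$ projectors $Q_j$, summing to $I$, such that $Y'=\sum_j2^jQ_j$ satisfies $Y/3\preceq Y'\preceq Y$. Then $(R+R^\dagger)(Y')\preceq12Y'$.

Write $R=R_V$. For the block $V'=Q_jVQ_l$, put $r'=2^{j-l}$. The last inequality gives

$$R_{V'}(I)\preceq12r'I\qquad\text{and}\qquad R_{V'}^\dagger(I)\preceq(12/r')I.$$

The map $R$ is the sum of $q=O(\log^42n)$ maps $R_{V',V''}$, one for each ordered pair of blocks. It suffices to approximate each of them within $\delta/q$. Let $r'$ and $r''$ be the numbers attached to the two blocks, and let $\tau=(\delta/(12q))^2$.

- If $\min\{r'/r'',\,r''/r'\}\le\tau$, then Fact 2.1 gives $\|R_{V',V''}\|\le\delta/q$. We drop this term.
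- Otherwise, let $W_w=V'_w\oplus V''_w$. The CP map $(\tau/12)R_W$ on $\mathbb M_{2n}$ satisfies the hypothesis of Lemma 6.1 with $r=r'$. One query to it costs four queries to $R$. We learn it within $\tau\delta/(12q)$. The restriction of $R_W$ to the upper right block is $R_{V',V''}$.

Inexact queries were treated in Section 9. □

## D Missing Details for Section 8

*Proof of Corollary 8.1.*

**Item 1.** The equation is the upper right block of (1.1) for $\Phi=R_{A\oplus B}$. Since $\Phi^t(I)=R_A^t(I)\oplus R_B^t(I)$, this map is stable. Fact 2.1 bounds $\|\Phi\|$ and $\|(I-\Phi)^{-1}\|$ by $\sqrt n\kappa$.

**Item 2.** Let $M=(2I-A)^{-1}$, and define

$$\Phi(X)=M\Big((2I+A)X(2I+A)^*+4\textstyle\sum_iN_iXN_i^*\Big)M^*.$$

Then $X-\Phi(X)=-4M\mathcal L(X)M^*$. So $\|\Phi\|\le13$ and $\|(I-\Phi)^{-1}\|\le9\kappa/4$. The matrix $Y=\int_0^\infty e^{t\mathcal L}(I)\,dt\succ0$ satisfies $Y-\Phi(Y)=4MM^*\succ0$. Hence $\Phi$ is stable.

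**Item 3.** Let $\lambda=1/(4t)$. The channel $\lambda G_\lambda$ is an average of powers of $\Phi$, with weight at most $1/4$ on the powers below $t$. So it halves trace distances and fixes the stationary state. We apply it $O(\log(2/\varepsilon))$ times.

Each application is a solve with $\Phi/(1+\lambda)$. Channels have norm at most $\sqrt n$ by Fact 2.1, so $\kappa=O(\sqrt nt)$. For a Lindbladian, use $\lambda(\lambda-\mathcal L)^{-1}$ and item 2.

**Item 4.** For a guess $s\ge(1+\varepsilon)r$, Theorem 1.1 applies to $\Phi/s$ with the bound $2\kappa/\varepsilon$. Solving with $C=I$ then produces $Y\succ0$ with $\Phi(Y)\prec sY$. Conversely, any such $Y$ certifies $r<s$.

We run a binary search on $s$, aborting any solve that exceeds its time bound. The search starts from $r\le\operatorname{tr}\Phi(I)\le n\kappa r$. Finally, we rescale $\varepsilon$ by a constant.

**Item 5.** By [17], for $\operatorname{Re}\zeta>0$ the equation $W^{-1}=\zeta I+iH+S(W)$ has a unique solution $W(\zeta)$ with positive definite real part. It is analytic in $\zeta$ and satisfies $\|W(\zeta)\|\le1/\operatorname{Re}\zeta$.

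Fix a real $\zeta\in[y,4]$ and let $W=W(\zeta)$. Then $\|W^{\pm1}\|\le6/y$. Taking real parts in the equation gives

$$\operatorname{Re}W-W\,S(\operatorname{Re}W)\,W^*=\zeta WW^*\succeq(y^3/36)\,I,$$

and the same with $W$ and $W^*$ exchanged. So the CP maps $WS(\cdot)W^*$ and $W^*S(\cdot)W$ are stable, with $\kappa=\mathsf{poly}(n/y)$. This persists when $W$ is perturbed by a sufficiently small $1/\mathsf{poly}(n/y)$. By item 1, we can solve systems in $\mathcal J(X)=X+WS(X)W$.

Write $W(\zeta+\zeta z)=\sum_jW_jz^j$. Cauchy's estimate gives $\|W_j\|\le(4/\zeta)(4/3)^j$. Comparing coefficients gives

$$\mathcal J(W_j)=-W\Big(\zeta W_{j-1}+\textstyle\sum_{0<l<j}S(W_l)W_{j-l}\Big).$$

At $z=-1/2$, the first $O(\log(n/y))$ terms determine $W(\zeta/2)$ to inverse polynomial error. Each coefficient amplifies earlier errors by at most $\mathsf{poly}(n/y)$, so precision $\exp(-O(\log^2(n/y)))$ suffices.

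The equation $(\zeta I+iH+S(W))W=I$ is quadratic, and its Jacobian $W^{-1}\mathcal J$ has a polynomially bounded inverse. So Newton's method converges quadratically from this approximation and restores any desired precision.

We start at a value $\zeta=2^jy\in[2,4)$, where the fixed-point iteration is a contraction, and halve $\zeta$ until it equals $y$. (A commutative path-following method with constant-factor steps appears in [22].) □

**Operator scaling.** Suppose $\sum_iA_iA_i^*\preceq I$ and $\sum_iA_i^*A_i\preceq I$. Suppose also that $X_0^{1/2}A_iY_0^{1/2}$ is doubly stochastic for some $X_0,Y_0\succ0$ of norm at most $N$. Apply item 5 on $\mathbb M_{2n}$ with $H=0$, letting $S$ discard the off-diagonal blocks and setting

$$S(X\oplus Y)=R_A(Y)\oplus R_A^\dagger(X).$$

The solution is a positive definite matrix $X\oplus Y$. The matrices $X^{1/2}A_iY^{1/2}$ have marginals $I-yX$ and $I-yY$.

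Let $f(X,Y)=\operatorname{tr}XR_A(Y)-\log\det X-\log\det Y$. By geodesic convexity, $(X_0,Y_0)$ minimizes $f$, and $(X,Y)$ minimizes $f+y\operatorname{tr}(X\oplus Y)$. Hence $\operatorname{tr}(X\oplus Y)\le2nN$. Taking $y=\varepsilon/(4nN)$ gives an $\varepsilon$-approximate scaling in $kn^\omega(nN/\varepsilon)^{o(1)}$ operations.
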